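# A Short Proof of the Johnson SB Decomposition for Schöning's Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic local search solvers for the satisfiability problem are sensitive to the way their input is formulated. Lorenz and Wörz studied Schöning's random walk on a satisfiable formula to which implied clauses of a fixed width are added independently with probability $p$. Their Main Result expresses the expected runtime through three families of random variables, each of which is asymptotically Johnson SB distributed.

We give a short, self-contained proof. The expression for the runtime is read off from the transition matrix of the walk. All three families are then handled by one lemma, whose only external input is the normal approximation of a sum. For $0<p<1$, the same lemma bounds the error in the distribution function by $1/\sqrt{Np(1-p)}$, where $N\ge1$ is the relevant number of falsified candidate clauses. The argument also repairs a step of the original proof, in which coefficients that depend on the added clauses are treated as constants.

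We also prove, in a few lines and without regularity assumptions, their theorem that restarts are useful for long-tailed runtimes.

**Keywords:** stochastic local search · runtime distribution · Johnson SB distribution · restarts

## 1 Introduction

In the *satisfiability problem* (SAT), one has to decide whether some assignment makes a given propositional formula true. A *stochastic local search* (SLS) solver looks for such an assignment by flipping one variable at a time. The standard example for theoretical purposes is Schöning's random walk algorithm `SRWA` [Sch02], which always flips a random variable of a random falsified clause.

### 1.1 Studying Runtimes on Extended Formulas

Adding a set $L$ of implied clauses to a formula $F$ preserves the solutions but changes the walk. If $L$ is random, then the expected runtime $\mathrm{ER}_L$ on $F\cup L$ is a random variable. Lorenz and Wörz [LW22] found that Johnson SB distributions fit it well in experiments.

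To explain this, they gave the following *Main Result* [LW22, Section 4.5]: $\mathrm{ER}_L$ is composed of approximately Johnson SB distributed random variables. Its precise content has two parts.

- The expected runtime has a series representation in three families of random variables $P$, $Q$, and $R$ (their Theorem 52).
- These variables are asymptotically Johnson SB distributed as the numbers of falsified candidate clauses grow (their Propositions 58, 59, and 61).

The stronger statement that $\mathrm{ER}_L$ itself is Johnson SB distributed is left as a conjecture in [LW22], and we do not claim it.

### 1.2 Our Results

#### 1.2.1 The Johnson SB Decomposition

Theorem 5 contains both parts of the Main Result and adds explicit error bounds. Two simplifications make its proof short.

First, we never condition on the history of the walk. The original proof treats an infinite and a finite case separately, through repeated use of total expectation, total probability, and the chain rule. We split the transition matrix into moves caused by $F$ and moves caused by $L$. Both cases can then be read off from matrix powers. The constants in our representation are matrices. They replace scalars in [LW22] that are in fact not independent of $L$ (see Appendix A).

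Second, we do not pass through lognormal distributions. The original proof shows, by Taylor expansion and Slutsky's theorem, that the logarithm of a binomial variable is asymptotically normal. It then transfers this to quotients, to reciprocals, and to $1/(1+X)$, and it treats $P$, $Q$, and $R$ in turn. We use that each of them is, up to scale, a proportion $A/(A+B)$, and that the event $A/(A+B)\le t$ is a *linear* inequality in independent Bernoulli trials. The central limit theorem applies to this inequality directly.

#### 1.2.2 Restarts

The other theoretical contribution of [LW22] is their Theorem 28, which says that restarts are useful for long-tailed runtimes. It assumes a continuous density and, if the mean is finite, the existence of two limits. Theorem 4 needs none of these assumptions. Its proof replaces quantile functions, hazard rates, and L'Hospital's rule by one pointwise inequality.

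### 1.3 Previous Work

The closest work is [LW22], which extends [WL21]. The model, the variables $P,Q,R$, their description as ratios of clause counts, and the idea of splitting a run at the first use of an added clause all come from there. We know of no other proof of the Main Result, and we use no lemma of either paper.

Writing absorption times as sums of matrix powers is textbook Markov chain theory [KS60]. Our termination argument is the basic observation behind [Sch02].

Turning an inequality for a ratio into a linear inequality is a classical device for quotients of normal variables [Gea30, Fie32, Hin69]. The normal approximation for the logarithm of a quotient of binomials is standard in biostatistics [KBAP78]. Barretto and Lubberts [BL25] obtain normal limits for $A^s/(A+B)^r$ by Taylor expansion, under conditions on the relative growth of the numbers of trials. Our Lemma 6 applies the classical device to the Johnson SB approximation and needs no such condition.

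The formula for the mean runtime under restarts goes back at least to [LSZ93]. Eliazar and Reuveni [ER20] characterize useful cutoffs through the residual lifetime. They deduce that large cutoffs are useful if the hazard rate tends to zero. It is also known that the mean residual life of a long-tailed variable diverges (see [FKZ11, Chapter 2]). Our proof of Theorem 4 condenses these ideas, and we claim no novelty for its statement.

### 1.4 Outline of This Paper

Section 2 fixes notation and states the one external result we use. Section 3 deals with restarts. Section 4, which proves the Main Result, is followed by concluding remarks in Section 5. Appendix A compares our formulation with that of [LW22] and is not needed for the proofs.

## 2 Preliminaries

### 2.1 Basic Notation

A *clause* is a disjunction of literals over distinct variables, and its *width* is the number of these literals. Throughout, $F$ is a satisfiable set of clauses over $n\ge1$ variables. We write $U\subseteq\{0,1\}^n$ for the set of assignments that falsify $F$. Flipping the variable $x$ in an assignment $\beta$ gives $\beta[x]$.

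Let $\mathbb L$ be a set of *candidate clauses* over the same variables, each implied by $F$. Adding a clause that is already present has no effect, so we assume $\mathbb L\cap F=\emptyset$. For every $L\subseteq\mathbb L$, the set of assignments that falsify $F\cup L$ is again $U$.

On input $F\cup L$, the algorithm `SRWA` starts from a uniformly random assignment. While the current assignment lies in $U$, it selects a falsified clause uniformly and flips a uniformly chosen variable of that clause. Let $T$ be the total number of flips. For fixed $L$, let $\mathrm{ER}_L(\alpha)$ be the expectation of $T$ when the walk starts in $\alpha$, so that
$$\mathrm{ER}_L=2^{-n}\sum_\alpha \mathrm{ER}_L(\alpha).$$
As in [LW22], the walk does not restart unless we say so (Remark 7).

### 2.2 Probability Distributions

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The *distance* between two distributions is the supremum of the absolute difference of their distribution functions.

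**Definition 1** ([Joh49])**.** Let $\gamma,\xi\in\mathbb R$ and $\delta,\lambda>0$. The *Johnson SB distribution* $\mathrm{SB}(\gamma,\delta,\lambda,\xi)$ is supported on $(\xi,\xi+\lambda)$, where its distribution function is
$$t\mapsto\Phi\Big(\gamma+\delta\log\frac{t-\xi}{\xi+\lambda-t}\Big).$$

A sequence of random variables is *asymptotically Johnson SB distributed* if its distance to a suitable sequence of Johnson SB distributions tends to zero.

**Definition 2** ([FKZ11])**.** Let $X$ be a positive, real-valued random variable, and put $S(t):=\mathbb P[X>t]$. We call $X$ *long-tailed* if $S$ never vanishes and $S(t+y)/S(t)\to1$ as $t\to\infty$ for every $y>0$.

**Theorem 3** (Normal approximation)**.** *There is a function $\eta$ with $\eta(\varepsilon)\to0$ as $\varepsilon\to0$ such that the following holds. Let $W$ be a finite sum of independent random variables, and let $s>0$ be its standard deviation. If each summand differs from its mean by at most $\varepsilon s$, then*
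$$\Big|\,\mathbb P[W\le w]-\Phi\Big(\frac{w-\mathbb E[W]}{s}\Big)\Big|\le\eta(\varepsilon)\qquad\text{for all }w\in\mathbb R.$$
*One can take $\eta(\varepsilon)=0.56\,\varepsilon$.*

Here the third absolute central moments of the summands add up to at most $\varepsilon s^3$. The first assertion is therefore Lyapunov's central limit theorem [Bil95, Section 27], and it suffices for the Main Result. The last assertion is the Berry–Esseen inequality with the constant from [She13]. We need it only for the explicit error bounds.

## 3 Long Tails Make Restarts Useful

Let $X$ be the runtime of an algorithm. Let $X_t$ be the total runtime if every run that is unfinished at time $t$ is replaced by an independent new run. Restarts are called *useful* if $\mathbb E[X_t]<\mathbb E[X]$ for some $t>0$.

**Theorem 4.** *If $X$ is long-tailed, then $\mathbb E[X_t]<\mathbb E[X]$ for all sufficiently large $t$.*

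*Proof.* Let $t$ be so large that $S(t)<1$. Run number $k+1$ takes place with probability $S(t)^k$, and it then has expected cost $\mathbb E[\min(X,t)]$. Summing over $k\ge0$ gives
$$\mathbb E[X_t]=\frac{\mathbb E[\min(X,t)]}{1-S(t)}<\infty. \tag{1}$$
We may thus assume that $m:=\mathbb E[X]$ is finite. We always have
$$X\ \ge\ \min(X,t)+2m\cdot\mathbf 1_{\{X>t+2m\}}.$$
For all large $t$, the long tail gives $2S(t+2m)>S(t)$. Taking expectations then yields $m>\mathbb E[\min(X,t)]+mS(t)$. By (1), this says that $\mathbb E[X_t]<m$. ∎

## 4 The Johnson SB Decomposition

### 4.1 Statement and Proof Overview

Consider an iteration that begins in $\beta\in U$. Suppose that $\beta$ falsifies $f(\beta)\ge1$ clauses of $F$ and $g(\beta)\ge0$ clauses of $L$. The selected clause lies in $F$ or in $L$ with respective probabilities
$$Q(\beta):=\frac{f(\beta)}{f(\beta)+g(\beta)}\qquad\text{and}\qquad R(\beta):=\frac{g(\beta)}{f(\beta)+g(\beta)}.$$
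Let $P(\beta,x)$ be the probability that $x$ is flipped, given that the selected clause lies in $L$. If $g(\beta)=0$, we set $P(\beta,x):=0$. These three quantities are functions of $L$. They are the random variables of [LW22], where they also carry the initial assignment and the iteration number as indices without depending on them.

All matrices below are indexed by assignments. For $\beta\in U$, let $C_\beta$ be the matrix whose row $\beta$ holds the one-step transition probabilities of `SRWA` on $F$ alone, and whose other rows are zero. It does not depend on $L$. Define matrices $K$ and $J$ by
$$K:=\sum_{\beta\in U}Q(\beta)\,C_\beta,\qquad J(\beta,\beta[x]):=R(\beta)P(\beta,x)\quad(\beta\in U),$$
with all other entries of $J$ equal to zero.

**Theorem 5** (Main Result)**.**

**(a)** *For every $L\subseteq\mathbb L$ and every assignment $\alpha$, the value $\mathrm{ER}_L(\alpha)$ is finite and satisfies*
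$$\mathrm{ER}_L(\alpha)=\sum_{c\ge0}\sum_{\beta\in U}K^c(\alpha,\beta)\,R(\beta)\sum_x P(\beta,x)\big(c+1+\mathrm{ER}_L(\beta[x])\big)+\sum_{i\ge0}\sum_{\beta\notin U}i\,K^i(\alpha,\beta). \tag{2}$$
*It also has the non-recursive form*
$$\mathrm{ER}_L(\alpha)=\sum_{j\ge0}\sum_{\beta\in U}(K+J)^j(\alpha,\beta). \tag{3}$$

*For the remaining parts, let $L$ contain each clause of $\mathbb L$ independently with probability $p\in(0,1)$, and let $\beta\in U$ falsify $N\ge1$ clauses of $\mathbb L$.*

**(b)** *Put*
$$\sigma:=\sqrt{\frac{1-p}{Np}},\qquad \gamma:=\frac1\sigma\log\frac{Np}{f(\beta)}.$$
*Then $Q(\beta)$ and $R(\beta)$ are within distance $1/\sqrt{Np(1-p)}$ of $\mathrm{SB}(\gamma,1/\sigma,1,0)$ and $\mathrm{SB}(-\gamma,1/\sigma,1,0)$, respectively.*

**(c)** *Let all clauses of $\mathbb L$ have width $\ell$. Suppose that $N_1\ge1$ of the $N$ falsified clauses contain the variable $x$ and that $N_0\ge1$ do not. Put*
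$$\sigma:=\sqrt{\frac{1-p}{p}\Big(\frac1{N_0}+\frac1{N_1}\Big)},\qquad\gamma:=\frac1\sigma\log\frac{N_0}{N_1}.$$
*Then $P(\beta,x)$ is within distance $1/\sqrt{\min(N_0,N_1)\,p(1-p)}$ of $\mathrm{SB}(\gamma,1/\sigma,1/\ell,0)$.*

*In particular, for fixed $p$ and along any sequence of instances, $Q$ and $R$ are asymptotically Johnson SB distributed if $N\to\infty$, and so is $P$ if $N_0,N_1\to\infty$.*

Section 4.2 proves (a) by interpreting the powers of $K$. Section 4.3 proves a lemma on proportions, and Section 4.4 obtains (b) and (c) as special cases of it.

### 4.2 Analysis of the Runtime

*Proof of Theorem 5(a).* Fix $L$ and a satisfying assignment $\alpha^*$. Every falsified clause has at most $n$ variables, and on at least one of them the current assignment differs from $\alpha^*$. Each flip therefore moves closer to $\alpha^*$ with probability at least $1/n$. From any assignment, the walk thus stops within $n$ flips with probability at least $n^{-n}$. Hence $T$ has finite expectation.

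A uniformly selected falsified clause of $F\cup L$, conditioned to lie in $F$, is a uniformly selected falsified clause of $F$. So $K(\beta,\beta')$ is the probability of moving from $\beta$ to $\beta'$ by means of a clause of $F$. By definition, $J(\beta,\beta')$ is the probability of doing so by means of a clause of $L$. By the Markov property, $K^c(\alpha,\beta)$ is the probability that the first $c$ flips take place, use only clauses of $F$, and lead to $\beta$.

Almost surely, a run from $\alpha$ is of exactly one of two kinds.

- It reaches some $\beta\in U$ by $c$ flips that use only $F$, and then flips some $x$ using a clause of $L$. This has probability $K^c(\alpha,\beta)R(\beta)P(\beta,x)$. The conditional expectation of $T$ is then $c+1+\mathrm{ER}_L(\beta[x])$.
- It reaches some $\beta\notin U$ by $i$ flips that use only $F$. This has probability $K^i(\alpha,\beta)$, and then $T=i$.

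Summing over these disjoint events gives (2). Likewise,
$$\mathbb P[T>j]=\sum_{\beta\in U}(K+J)^j(\alpha,\beta),$$
and summing over $j\ge0$ gives (3). ∎

### 4.3 Analysis of a Binomial Proportion

In the next lemma, a binomial variable may have success probability $1$. This covers positive integer constants.

**Lemma 6.** *Let $A$ and $B$ be independent binomial variables with means $a,b>0$, not both constant. Let $d$ be the smallest of their nonzero standard deviations, and define $\sigma>0$ by*
$$\sigma^2:=\frac{\operatorname{Var}A}{a^2}+\frac{\operatorname{Var}B}{b^2}.$$
*Then the distance between $Z:=A/(A+B)$, with $0/0:=0$, and $\mathrm{SB}\big(\frac1\sigma\log\frac ba,\frac1\sigma,1,0\big)$ is at most $\eta(1/d)+0.43/d$. In particular, it is at most $1/d$.*

*Proof.* Both distributions live on $[0,1]$, so by right-continuity it suffices to compare their distribution functions at $t\in(0,1)$. Put
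$$r:=\frac ba\cdot\frac t{1-t},\qquad z:=\frac{\log r}\sigma.$$
The Johnson SB distribution function has the value $\Phi(z)$ at $t$.

**Step 1: A linear inequality.** The event $Z\le t$ is the event $(1-t)A\le tB$, even when $A=B=0$. Equivalently,
$$W:=\frac Aa-r\,\frac Bb\le0.$$
The variable $W$ has mean $1-r$ and variance $s^2=\operatorname{Var}A/a^2+r^2\operatorname{Var}B/b^2$. In particular, $s$ lies between $\sigma$ and $r\sigma$.

Write $W$ as a sum with one term for each Bernoulli trial. If $A$ is not constant, then $s\ge d/a$, so its terms differ from their means by at most $1/a\le s/d$. If $B$ is not constant, then $s\ge rd/b$, so its terms differ from their means by at most $r/b\le s/d$. The terms of a constant variable equal their means. Theorem 3 now gives
$$\big|\mathbb P[Z\le t]-\Phi(y)\big|\le\eta(1/d),\qquad\text{where }y:=\frac{r-1}s.$$

**Step 2: Comparing $y$ and $z$.** If $r=1$, then $y=z=0$. Otherwise, the mean value theorem gives $\log r=(r-1)/\rho$ for some $\rho$ between $1$ and $r$, so $z=(r-1)/(\rho\sigma)$. Both $s$ and $\rho\sigma$ lie between $\sigma$ and $r\sigma$. Hence $y$ and $z$ have the same sign, and
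$$\Big|\frac1y-\frac1z\Big|=\frac{|s-\rho\sigma|}{|r-1|}\le\sigma.$$
On each of the half-lines $v>0$ and $v<0$, the derivative of $v\mapsto\Phi(1/v)$ has absolute value at most
$$\max_w w^2\varphi(w)=\frac{2}{e\sqrt{2\pi}}<0.3.$$
It follows that $|\Phi(y)-\Phi(z)|\le0.3\,\sigma$.

Finally, the mean of a binomial variable is at least its variance. Each of the two terms of $\sigma^2$ is therefore at most $1/d^2$, and $0.3\,\sigma\le0.3\sqrt2/d<0.43/d$. Adding the errors of the two steps proves the first bound. The choice $\eta(\varepsilon)=0.56\,\varepsilon$ gives the second. ∎

### 4.4 Putting the Pieces Together

*Proof of Theorem 5(b) and (c).* The number $f(\beta)$ is constant, and $g(\beta)\sim\mathrm{Bin}(N,p)$. Part (b) is Lemma 6 with $(A,B)=(f(\beta),g(\beta))$ for $Q(\beta)$, and with $(A,B)=(g(\beta),f(\beta))$ for $R(\beta)$.

For (c), let $A$ count the clauses of $L$ that are falsified by $\beta$ and contain $x$. Let $B$ count the other falsified clauses of $L$. These counts concern disjoint sets of candidates, so $A\sim\mathrm{Bin}(N_1,p)$ and $B\sim\mathrm{Bin}(N_0,p)$ are independent. A selected clause containing $x$ leads to a flip of $x$ with probability $1/\ell$. Thus
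$$\ell\cdot P(\beta,x)=\frac A{A+B},$$
and Lemma 6 applies. Dividing by $\ell$ preserves distances and, by Definition 1, turns $\lambda=1$ into $\lambda=1/\ell$. ∎

**Remark 7** (Allowing restarts)**.** Appendix A.4 of [LW22] sketches an extension to a walk that restarts after $\tau\ge1$ flips. For fixed $L$, put
$$q_j:=\mathbb P[T>j]=2^{-n}\sum_\alpha\sum_{\beta\in U}(K+J)^j(\alpha,\beta).$$
This is a polynomial in the variables $P,Q,R$ whose coefficients do not depend on $L$. It is less than $1$ because $F$ is satisfiable. In the pseudocode of [LW22], a round costs $\min(T,\tau)$ flips and succeeds exactly if $T<\tau$. Summing over the rounds as in (1), we find that the expected runtime is
$$\frac{q_0+\dots+q_{\tau-1}}{1-q_{\tau-1}}.$$
It is thus composed of the same variables, to which (b) and (c) apply unchanged.

## 5 Conclusion

The Main Result of Lorenz and Wörz rests on two facts. The added clauses enter the transition matrix only through $P$, $Q$, and $R$. Moreover, the distribution function of a binomial proportion is the probability of a linear inequality in independent trials.

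Neither fact determines the distribution of $\mathrm{ER}_L$ itself. Example 9 below shows that a Johnson SB approximation for $\mathrm{ER}_L$ requires further hypotheses. It would be interesting to find such hypotheses that cover the instances used in the experiments of [LW22].

## A Comparison With the Original Formulation

### A.1 The Constants

Theorem 52 of [LW22] is stated with constants suppressed. To obtain it from (2), write
$$K^c=\prod_{k=1}^c\Big(\sum_{\beta'\in U}Q(\beta')\,C_{\beta'}\Big),\qquad R(\beta)=\sum_{\beta'\in U}\mathbf 1_{\{\beta'=\beta\}}R(\beta'),$$
and expand $K^i$ in the same way. Discard the terms with $R(\beta)P(\beta,x)=0$. Then suppress the matrices $C_{\beta'}$, the indicators, and the numbers $c+1$ and $i$, none of which depends on $L$.

In place of our matrices, [LW22, Lemma 46] uses scalars $C_2(\alpha,k,\beta')$. Such a scalar is the probability of being in $\beta'$ after $k-1$ flips, given that these flips used only clauses of $F$. If $m_k$ denotes the sum of row $\alpha$ of $K^k$ and $m_{k-1}>0$, then
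$$C_2(\alpha,k,\beta')=\frac{K^{k-1}(\alpha,\beta')}{m_{k-1}},\qquad\sum_{\beta'\in U}C_2(\alpha,k,\beta')\,Q(\beta')=\frac{m_k}{m_{k-1}}.$$
Their product of scalar sums therefore telescopes to the row sum $m_c$. However, the assertion that $C_2$ does not depend on $L$ is incorrect. Conditioning on avoiding $L$ favors paths along which few added clauses are falsified.

**Example 8.** Let $F=x\wedge y\wedge z$ and $\alpha=000$. For $L=\emptyset$, symmetry gives $C_2(\alpha,3,110)=1/3$. For $L=\{x\vee y\}$, each of the three possible first moves has $K$-weight $1/4$, while $Q(100)=Q(010)=1$ and $Q(001)=2/3$. Hence $m_2=2/3$ and $K^2(\alpha,110)=1/4$, which gives $C_2(\alpha,3,110)=3/8$.

### A.2 The Hypotheses

The generating model of [LW22] allows $p=1$. In that case $L$ is deterministic, and the proof of their limit lemma (their Appendix B.3) also assumes $p\in(0,1)$.

Their analysis of $P$ applies this lemma to both clause counts, so it also needs $N_0,N_1\to\infty$. For fixed $p$, this condition cannot be dropped. If $\min(N_0,N_1)=k$, then $P(\beta,x)\in\{0,1/\ell\}$ with probability at least $(1-p)^k$. Its distance from every continuous distribution is then at least $(1-p)^k/4$.

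Finally, large values of $N$ do not force $\mathrm{ER}_L$ itself to be close to a Johnson SB distribution.

**Example 9.** Let $m\ge3$, and consider all clauses $x\vee u\vee v$ in which $u$ and $v$ are literals over two distinct variables among $y_1,\dots,y_m$. Let $F$ consist of those clauses that involve $y_1$, and let $\mathbb L$ consist of the others. Then $F$ is equivalent to $x$, and every $\beta\in U$ falsifies $\binom{m-1}2$ candidates. Every iteration flips $x$ with probability $1/3$, whichever clause is selected. Hence $\mathrm{ER}_L=3/2$ for all $L$. This constant has distance at least $1/2$ from every Johnson SB distribution.
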